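# SHARP LIMITS ON THE ACTIVE CONSTRAINT STRATEGY FOR CONCAVE CONSTRAINTS WITH LINEAR CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract**—The active constraint strategy for flexibility analysis solves one nonlinear program for each candidate active set. This paper determines how much of that work can be avoided when the constraints are concave in the uncertain parameters and linear in the controls, with constant control gradients in general position. For any numbers of controls and constraints, a model with a *single* uncertain parameter is constructed in which the number of candidate sets is the largest possible and each has its own separate interval of infeasibility. It is then proved that, when the model is accessible only through evaluations and the tolerance is sufficiently small, the strategy with a cutting-plane solver is worst-case optimal up to an absolute constant. The lower bound is unconditional, and it allows randomization and derivatives of all orders.

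**Scope**—Grossmann and Floudas [1] replaced the search over vertices of the parameter set by a search over sets of limiting constraints. Their strategy is rigorous for a class of quasi-concave constraints, and it can locate nonvertex critical points. Its cost is proportional to the number of candidate sets, which was small in their examples but can be exponential in the number of controls.

One might expect most candidates to be redundant when there are few uncertain parameters. One might also expect the subproblems to share work, since all of them are built from the same few constraint functions. This paper examines both possibilities.

**Conclusions and Significance**—For the class above, neither saving is available in the worst case. With $m$ constraints and $n_z$ controls, the maximum number of connected components of the infeasible set is exactly

$$U(m,n_z)=\binom{\lfloor (m+n_z+1)/2\rfloor}{n_z+1}+\binom{\lfloor (m+n_z)/2\rfloor}{n_z+1},$$

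whatever the number $n_p\ge1$ of uncertain parameters. For constraints of unit scale and sufficiently small tolerance $\varepsilon$, the worst-case number of evaluations in the feasibility test is $\Theta(U\,n_p\log(1/\varepsilon))$, with absolute constants. When $n_p\ge 2n_z+2$, the strategy is also optimal in this sense for each individual matrix of control gradients.

## INTRODUCTION

The feasibility test asks whether the controls of a given design can be adjusted to satisfy all constraints at every value of the uncertain parameters. For convex constraints it suffices to examine the vertices of the parameter set (Halemane and Grossmann [2]). For concave constraints it does not. Example 3 of [1] shows the difficulty: a network with one uncertain flowrate is feasible at both ends of the range and infeasible on an interval between them. That interval is detected by one particular active set.

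This example suggests two questions:

(1) How many separate infeasible intervals can one uncertain parameter produce?

(2) Can another method perform the test with substantially fewer model evaluations than are needed to solve one problem per active set?

Both are answered below for concave constraints with linear controls. The formulation and earlier work are reviewed first. The two results are then stated and illustrated, and their proofs are given in the Appendices.

## REVIEW OF ACTIVE SETS AND EARLIER BOUNDS

The design is fixed and is omitted from the notation. The constraints are

$$f_j(z,\theta)=b_j^Tz+g_j(\theta)\le0,\qquad j=1,\dots,m,\tag{1}$$

where $z\in\mathbb R^{n_z}$, $\theta\in T=[0,1]^{n_p}$, $m\ge n_z+1\ge2$, and each $g_j$ is continuous and concave. These constraints are jointly concave, linear in $z$, and have control gradients of constant sign. They therefore belong to the class for which the strategy was proposed in [1], and lower bounds for (1) apply to that whole class.

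Let $B$ be the matrix with rows $b_j^T$. As in Property 1 of [1], every $n_z\times n_z$ submatrix is assumed nonsingular. This will be called the *rank condition*. The feasibility function and the feasibility measure are

$$\psi(\theta)=\min_z\max_j f_j(z,\theta),\qquad \chi=\max_{\theta\in T}\psi(\theta).$$

The Kuhn–Tucker multipliers of the inner problem lie in the polytope

$$\Lambda=\Big\{\lambda\ge0:\ \sum_j\lambda_j=1,\ B^T\lambda=0\Big\}.$$

It is assumed nonempty, since otherwise every $\theta$ is feasible. By the rank condition, each vertex of $\Lambda$ has exactly $n_z+1$ positive entries. Their index set $S$ is a *candidate active set*, and the vertex is denoted by $\lambda^S$. Let $N=N(B)$ be the number of candidate sets. Linear programming duality gives

$$\psi(\theta)=\max_S\psi^S(\theta),\qquad \psi^S(\theta)=\sum_{j\in S}\lambda_j^Sg_j(\theta).\tag{2}$$

The active constraint strategy maximizes each of the $N$ concave functions $\psi^S$ separately.

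Later work extended flexibility analysis to general nonconvex models (Floudas *et al.* [3]) and related the linear case to robust optimization (Zhang *et al.* [4]). Poss *et al.* [5] classify the complexity of robust linear programs. NP-hardness is known for one-parameter problems in which the parameter multiplies the decision variables (Bresler *et al.* [6], Boveroux *et al.* [7]), which does not occur in (1). Van Dessel and Glineur [8] study sums of pointwise minima of convex functions, including instances in which every convex subproblem is active somewhere. Up to sign, that is the case of (2) in which $\Lambda$ is a product of simplices.

The closest geometric results concern parametric linear programming. With affine $g_j$ and one parameter, $\psi$ can have exponentially many pieces (Murty [9], Amenta and Ziegler [10]). Subtracting a suitable common convex function from the $g_j$ turns these pieces into separate infeasible intervals. Example 2 shows that this approach cannot in general reach the bound that follows from McMullen's Upper Bound Theorem [11].

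For a single convex program, $\Theta(n_p\log(1/\varepsilon))$ evaluations are necessary and sufficient (Nemirovski and Yudin [12]). Braun *et al.* [13] proved the sharp lower bound for randomized methods. The issue here is whether that cost must be paid $N$ times, although only $m$ functions are unknown and every evaluation reports on all of them.

## NUMBER OF INFEASIBLE REGIONS

**Theorem 1:** Let $m\ge n_z+1\ge2$.

(a) For every model (1) satisfying the rank condition, and every $n_p$, the set $\{\theta\in T:\psi(\theta)>0\}$ has at most $N(B)\le U(m,n_z)$ connected components.

(b) There is such a model with $n_p=1$ and $N(B)=U(m,n_z)$ in which the sets $\{\theta\in T:\psi^S(\theta)\ge0\}$ are pairwise disjoint intervals of positive length inside $(0,1)$. The $g_j$ can be taken to be polynomials that are strictly concave on $[0,1]$. The infeasible set then has exactly $U(m,n_z)$ components.

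Part (a) follows directly from the Upper Bound Theorem, and the new content is part (b). Adding parameters on which the model does not depend gives the same count for every $n_p$. For instance, 40 constraints and 10 controls can produce 8,914,800 separate infeasible intervals of one parameter, and no more. If any candidate set is omitted, one of these intervals is missed.

The construction identifies multipliers with polynomials that are nonnegative at $m$ nodes. The functions $\psi^S$ are made to rise above zero one at a time. Concavity keeps each of them negative once it has fallen back. The main difficulty is to keep all the others increasing until their turn comes, and this is arranged by induction on $m$ (Appendix A).

### Example 1

Before rescaling the parameter range, let $-5\le\theta\le5$ and

$$f_1=z-\theta,\quad f_2=z+\theta,\quad f_3=-z-\frac{\theta^2+2}{3},\quad f_4=-z-\frac{\theta^2+12}{7}.$$

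There are $U(4,1)=4$ candidate sets. Two of them give

$$\psi^{\{2,3\}}=-\frac{(\theta-1)(\theta-2)}6,\qquad \psi^{\{2,4\}}=-\frac{(\theta-3)(\theta-4)}{14},$$

and the other two give the mirror images. Operation is infeasible exactly when $1<|\theta|<2$ or $3<|\theta|<4$.

### Example 2

For $m=9$ and $n_z=2$, Theorem 1 gives 30 intervals. Each of the 30 candidate sets is therefore the unique maximizer in (2) at some $\theta$.

This is impossible with one parameter and affine $g_j$, even if a common nonlinear function is added to all of them. The successive maximizers would form a monotone edge path through 30 vertices of a 6-dimensional polytope with 9 facets. Pfeifle and Ziegler [14] proved that such a path has at most 29 vertices.

## NUMBER OF MODEL EVALUATIONS

Suppose that $B$ is known and that the $g_j$ are supplied by a simulator. A model is *admissible* if the $g_j$ are concave, infinitely differentiable, and satisfy $|g_j|\le1$ on $T$. One *evaluation* at $\theta\in T$ returns the values and all derivatives of all $m$ functions.

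An *$\varepsilon$-test* must answer "feasible" when $\chi\le-\varepsilon$ and "infeasible" when $\chi\ge\varepsilon$, with probability at least $2/3$ on each admissible model. It may choose its points adaptively, toss any bounded number of coins, and perform unlimited computation. Let $Q(B,n_p,\varepsilon)$ be the smallest worst-case number of evaluations of an $\varepsilon$-test.

**Theorem 2:** For every $B$ satisfying the rank condition and every $0<\varepsilon<1$,

$$Q(B,n_p,\varepsilon)\le N\,\lceil 2n_p\log_2(2/\varepsilon)\rceil.\tag{3}$$

This bound is achieved by the active constraint strategy with the center of gravity method as its solver. In each case of Table 1 there is an $\varepsilon_0>0$, independent of $n_p$, such that

$$Q(B,n_p,\varepsilon)\ge\frac1{60}\,N\,n_p\log_2(1/\varepsilon)\qquad\text{for }0<\varepsilon\le\varepsilon_0.\tag{4}$$

Table 1. Cases in which the lower bound holds

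| Case | Matrix $B$ | $N$ | Parameters | $\varepsilon_0$ |
|---|---|---|---|---|
| (i) | That of Theorem 1(b) | $U(m,n_z)$ | $n_p\ge1$ | Depends on $m,n_z$ |
| (ii) | Any with the rank condition | $N(B)$ | $n_p\ge2n_z+2$ | Depends on $B$ |
| (iii) | A suitable one with $m=D(n_z+1)$, for any integer $D\ge2$ | $D^{n_z+1}$ | $n_p\ge1$ | $10^{-9}N^{-36}$ |

Case (i), together with (3) and Theorem 1(a), determines the worst case over all matrices up to an absolute constant. Case (ii) shows that, with enough parameters, no particular matrix permits a shortcut. Case (iii) shows that the effect appears with only $O(\log N)$ digits of accuracy. In particular, one parameter, $2n_z+2$ constraints and $O(n_z)$ digits force $\Omega(n_z2^{n_z})$ evaluations.

The proof embeds $N$ independent convex programs in the $m$ constraints, so that one evaluation gives new information about at most one of them (Appendix B).

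## DISCUSSION

The results separate the two approaches compared in [1]. For convex constraints, one uncertain parameter requires only two vertex problems. For concave constraints, one parameter already permits the full combinatorial complexity of the active sets.

The lower bound also applies to deciding whether the flexibility index is at least one. The corner $\theta=0$ is feasible in all the hard models of Appendix B. It can therefore serve as the nominal point, with unit positive deviations.

Some restriction on $\varepsilon$ in (4) is necessary. If $\chi\ge\varepsilon$, concavity gives $\psi>0$ on a cube of side $\varepsilon/4$, so a grid of $O(1/\varepsilon)^{n_p}$ points suffices. The exponent in case (iii) has not been optimized, and no estimate of $\varepsilon_0$ is given in case (i).

The models constructed here are mathematical worst cases and are consistent with the small counts observed in [1]. Theorem 2 does not restrict methods that use algebraic formulas for the constraints, such as the mixed-integer linear formulation of [1]. It remains open which matrices $B$ allow all their candidate sets to be separated by one parameter.

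## APPENDIX A

### Proof of Theorem 1(a)

Put $k=n_z+1$ and $d=m-k$. At a vertex of $\Lambda$, the $k$ columns $(b_j,1)$ belonging to positive entries form a basis. The other $d$ entries can be increased independently, so $\Lambda$ has dimension $d$. It has at most $m$ facets.

The Upper Bound Theorem [11] states that a $d$-dimensional polytope with at most $m$ facets has at most

$$\binom{m-\lceil d/2\rceil}{m-d}+\binom{m-\lfloor d/2\rfloor-1}{m-d}$$

vertices. This number equals $U(m,n_z)$. By (2), the infeasible set is a union of $N$ convex sets, so it has at most $N$ components. ∎

### Polynomials and tours

In this part, $m\ge1$ and $0\le d\le m-1$ are arbitrary. Given nodes $t_1<\dots<t_m$, let $E(m,d)$ be the set of polynomials of degree $d$ that have leading coefficient $\pm1$, have $d$ distinct roots among the nodes, and are nonnegative at all nodes. Divide it into $E^+(m,d)$ and $E^-(m,d)$ according to the leading coefficient. Put $E(m,-1)=\emptyset$.

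The members of $E(m,d)$ generate the extreme rays of the pointed cone of polynomials of degree at most $d$ that are nonnegative at the nodes. They therefore generate this cone.

A member of $E(m,d)$ that is positive at $t_m$ has all its roots below $t_m$, so its leading coefficient is positive. Any other member has the factor $t_m-t$. Hence, for $0\le d\le m-2$,

$$\begin{aligned}E^+(m,d)&=E^+(m-1,d)\ \cup\ (t_m-t)E^-(m-1,d-1),\\ E^-(m,d)&=(t_m-t)E^+(m-1,d-1).\end{aligned}\tag{A1}$$

**Definition 1:** A *path* is a vector $c=(c_1,\dots,c_m)$ of convex piecewise linear functions on an interval $[\alpha,\omega]$. For any polynomial $q$, write

$$c[q](\theta)=\sum_jq(t_j)c_j(\theta).$$

This function is convex when $q$ is nonnegative at the nodes. The polynomial $q$ is *pending* if $c[q]$ has a positive value and a negative left derivative at $\omega$.

**Definition 2:** Let $\mathcal E$ be a finite set of polynomials that are nonnegative at the nodes. A path is a *tour* of $\mathcal E$ if:

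- for each $q\in\mathcal E$, the function $c[q]$ is positive at both endpoints and negative somewhere between them;
- the sets $\{\theta:c[q](\theta)\le0\}$, $q\in\mathcal E$, are pairwise disjoint.

The second condition says that $\max(c[q],c[q'])>0$ throughout $[\alpha,\omega]$ for distinct $q,q'\in\mathcal E$. By compactness, both conditions survive uniformly small changes in the functions $c[q]$.

The next lemma allows one path to be followed by a small copy of another.

**Lemma 1:** Let $0\le e\le m-1$. Let $c$ be a path for which all of $E(m,e)$ is pending, and let $\tilde c$ be any path. There are $\tau,\delta>0$ and a path extending $c$ to the right with the following property. For every polynomial $r$ of degree at most $e$, the function $c[r]$ is affine on $[\omega,\omega+\tau]$ and thereafter equals $\delta\tilde c[r]$, translated to start at $\omega+\tau$.

*Proof:* Let $x(r)$ and $v(r)$ be the final value and slope of $c[r]$. Let $\tilde x(r)$ and $\tilde v(r)$ be the initial value and slope of $\tilde c[r]$. These are linear functionals on the polynomials of degree at most $e$. The slope required on the connecting interval is $w=(\delta\tilde x-x)/\tau$. The two required changes of slope are

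$$w-v=\Big(-v-\frac x\tau\Big)+\frac{\delta\tilde x}\tau,\qquad \delta\tilde v-w=\frac x\tau+\delta\Big(\tilde v-\frac{\tilde x}\tau\Big).$$

On the finite set $E(m,e)$ one has $x>0$ and $v<0$. Choosing first $\tau$ large and then $\delta$ small makes both changes positive on $E(m,e)$. They are then nonnegative on every polynomial of degree at most $e$ that is nonnegative at the nodes. By Farkas' lemma, they have the forms $\sum_j\mu_jr(t_j)$ and $\sum_j\nu_jr(t_j)$ with $\mu,\nu\ge0$.

Continue $c$ by increasing its slope vector by $\mu$ at $\omega$ and by $\nu$ at $\omega+\tau$. Afterwards, apply $\delta$ times the slope increments of $\tilde c$ at the translated breakpoints. All increments are nonnegative, so every component remains convex. The resulting functions $c[r]$ are as required. ∎

**Lemma 2:** There are nodes $t_1<t_2<\cdots$ such that, for every $m$ and every $0\le d\le m-1$, the following exist:

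(P) a tour of $E^+(m,d)$ with $E^-(m,d)\cup E(m,d-1)$ pending;

(M) a tour of $E^-(m,d)$ with $E^+(m,d)\cup E(m,d-1)$ pending;

(F) a tour of $E(m,d)$.

*Proof:* Two boundary cases hold for arbitrary nodes.

*Case $d=0$.* Here $E^+=\{1\}$ and $E^-=\emptyset$. For (P) and (F), take $c_1=|\theta|-1$ on $[-2,2]$. For (M), take $c_1=2-\theta$ on $[0,1]$. All other components are zero.

*Case $d=m-1\ge1$.* Here $E(m,d)=\{q_1,\dots,q_m\}$, where $q_j$ is positive at $t_j$ and vanishes at the other nodes. Let $I$ index the polynomials to be toured. On $[0,3m+3]$ put

$$c_j=|\theta-3j|-1\quad(j\in I),\qquad c_j=K(3m+4-\theta)\quad(j\notin I),$$

with $K>0$. This is a tour, and each $q_j$ with $j\notin I$ is pending.

In (P) and (M), every $r\in E(m,m-2)$ is positive at some node outside $I$. Otherwise interpolation would express $r$ as a nonzero nonnegative combination of the $q_j$, $j\in I$. Their leading coefficients have the same sign, so $r$ would have degree $m-1$. Thus all such $r$ are pending when $K$ is large.

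*Induction step.* Suppose that $t_1,\dots,t_{m-1}$ have been chosen and that the statements hold for $m-1$. Let $1\le d\le m-2$.

*Statement (M).* Take any $t_m>t_{m-1}$, and let $\tilde c$ be given by (P) for $(m-1,d-1)$. Put

$$c_j=\frac{\tilde c_j}{t_m-t_j}\quad(j<m),\qquad c_m=K(\omega+1-\theta).$$

Then $c[(t_m-t)r]=\tilde c[r]$, so $c$ is a tour of $E^-(m,d)$ by (A1). A member of $E^+(m,d)\cup E(m,d-1)$ that vanishes at $t_m$ has the form $(t_m-t)r$ with

$$r\in E^-(m-1,d-1)\cup E(m-1,d-2).$$

It is pending because $r$ is pending for $\tilde c$. The remaining members are positive at $t_m$ and are pending for large $K$.

*Statement (P).* Work first with $m-1$ nodes. Start with the path given by (P) for $(m-1,d)$. Use Lemma 1, with $e=d-1$, to append the path given by (M) for $(m-1,d-1)$. The result is a tour of

$$E^+(m-1,d)\ \cup\ E^-(m-1,d-1).\tag{A2}$$

To see this, let $q$ belong to the first family. The convex function $c[q]$ has been negative and is positive at the end of the first stage, so it remains positive afterwards. Now let $r$ belong to the second family. It is pending at the end of the first stage, so convexity makes $c[r]$ positive throughout that stage. On the connecting interval, $c[r]$ is affine with positive end values. Thus the two families take their nonpositive values in different stages, and (A2) is toured.

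At the end of the combined path, the polynomials in

$$E^+(m-1,d-1)\ \cup\ E(m-1,d-2)\tag{A3}$$

are pending, since they are pending for the appended path and have degree at most $d-1$.

Fix this path and put $c_m=0$. For every fixed polynomial $r$,

$$\frac1{t_m}\,c[(t_m-t)r]=c[r]-\frac1{t_m}\,c[tr].$$

As $t_m\to\infty$, the right side converges uniformly to $c[r]$, and its final slope also converges. By (A1) and (A2), $c$ is therefore a tour of $E^+(m,d)$ for large $t_m$. Moreover, (A1) shows that $E^-(m,d)\cup E(m,d-1)$ equals

$$(t_m-t)E^+(m-1,d-1)\ \cup\ E^+(m-1,d-1)\ \cup\ (t_m-t)E(m-1,d-2).$$

By (A3), all these polynomials are pending for large $t_m$.

*Statement (F).* Repeat the last construction, appending (F) instead of (M) for $(m-1,d-1)$. For large $t_m$ this gives a tour of

$$E^+(m-1,d)\cup(t_m-t)E(m-1,d-1)=E(m,d).$$

There are finitely many values of $d$, so one sufficiently large $t_m$ serves for all of them. ∎

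### Proof of Theorem 1(b)

Use the nodes of Lemma 2, with $k=n_z+1$ and $d=m-k$. Let

$$V=\{(q(t_1),\dots,q(t_m)):\deg q\le d\},$$

and let the $n_z$ columns of $B$ be a basis of $V^\perp$. Then $B^T\lambda=0$ exactly when $\lambda\in V$. A nonzero member of $V$ has at least $n_z+1$ nonzero entries, which gives the rank condition. The vertices of $\Lambda$ are the normalized value vectors of the members of $E(m,d)$.

These are counted by Gale's evenness condition [15]. Indices $i_1<\dots<i_k$ form a candidate set exactly when an even number of roots lies between consecutive ones, that is, when they alternate in parity. If $i_1$ is odd, the numbers $(i_l+l)/2$ form an arbitrary $k$-subset of $\{1,\dots,\lfloor(m+k)/2\rfloor\}$. If $i_1$ is even, the same count applies with $m-1$ in place of $m$. Hence $N(B)=U(m,n_z)$.

Take the tour (F) and rescale its interval to $[0,1]$. Bernstein approximation converges uniformly and preserves convexity. Replace each $c_j$ by a close Bernstein approximation plus a small positive multiple of $\theta^2$. The conditions of Definition 2 persist.

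Put $g_j=-c_j$. Each $\psi^S$ is then a negative multiple of the corresponding $c[q]$. It is strictly concave, positive somewhere, and negative at both endpoints. The sets $\{\psi^S\ge0\}$ are pairwise disjoint, as required. ∎

## APPENDIX B

Throughout this Appendix, $p=n_p$ and $k=n_z+1$.

### Proof of the upper bound (3)

Consider a continuous convex function with values in $[-1,1]$ on a convex body in $\mathbb R^p$. After $s$ evaluations of the value and a subgradient, the center of gravity method has found a value within $2(1-1/e)^{s/p}$ of the minimum [16, Theorem 2.1]. Since $(1-1/e)^2<1/2$, this error is less than $\varepsilon$ for $s=\lceil2p\log_2(2/\varepsilon)\rceil$.

Apply the method to each $-\psi^S$. Answer "infeasible" exactly when a positive value of some $\psi^S$ is found. By (2), this is an $\varepsilon$-test. ∎

### Separating the candidate sets

**Definition 3:** Let $0<\gamma\le1$. A *$\gamma$-separation* for $B$ consists of a point $\theta^S\in[1/4,3/4]^p$ and affine functions $y^S_j$, $j\in S$, for each candidate set $S$, such that:

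(a) $\sum_{j\in S}\lambda^S_jy^S_j$ is identically zero;

(b) $y_j^S(\theta^S)\ge y_j^{S'}(\theta^S)+\gamma$ whenever $S\ne S'$ and $j\in S\cap S'$;

(c) $|y_j^S|\le1/2$ on $T$, and $\|\theta^S-\theta^{S'}\|_\infty\ge\gamma$ for $S\ne S'$.

A separation extends to larger $p$ with the same $\gamma$, by giving the points additional coordinates equal to $1/2$. To obtain a separation for some $\gamma>0$, it suffices to find distinct points and affine functions satisfying (a) and the strict inequalities $y_j^S(\theta^S)>y_j^{S'}(\theta^S)$. An affine change of coordinates and a common scaling of the functions give the remaining conditions.

**Lemma 3:** In each case of Table 1 there is a $\gamma$-separation with $\gamma$ independent of $p$. In case (iii) one can take $\gamma=N^{-9}$.

*Proof:* (i) Use the strictly convex functions $c_j=-g_j$ of Theorem 1(b). Let $\theta^S$ be the midpoint of the interval $\{\psi^S\ge0\}$. Let $y_j^S$ be the affine function agreeing with $c_j$ at the endpoints of that interval. Since $\psi^S$ vanishes at both endpoints, (a) holds. Strict convexity and disjointness of the intervals give

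$$y_j^S(\theta^S)>c_j(\theta^S)>y_j^{S'}(\theta^S).$$

(ii) For $\theta\in\mathbb R^{2k}$, let $\pi_\theta$ be the monic polynomial of degree $2k$ whose other coefficients are $\theta$. Choose $\theta^S$ so that $\pi_{\theta^S}(t)=\prod_{i\in S}(t-i)^2$, and put

$$y_j^S(\theta)=\pi_\theta(j)-\sum_{i\in S}\lambda_i^S\pi_\theta(i).$$

Then (a) holds and $y_j^S(\theta^S)=0$. For $j\in S\cap S'$ with $S'\ne S$,

$$y_j^{S'}(\theta^S)=-\sum_{i\in S'}\lambda_i^{S'}\pi_{\theta^S}(i)<0,$$

because $S'$ contains an index outside $S$.

(iii) Begin with $k$ groups of $D$ identical rows. The first $k-1$ groups consist of the unit vectors, and the last consists of minus their sum. A vertex of $\Lambda$ selects one row from each group and has multipliers $1/k$. Index these selections by words $a\in\{0,\dots,D-1\}^k$. The rank condition will be restored at the end.

Put $\beta=4D$ and $A_0=0$, and define

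$$A_i=k4^{k-i}\ \ (1\le i\le k),\qquad P_i(a)=\sum_{l=1}^ia_l\beta^{-l},\qquad s(a)=P_k(a).$$

Then $\xi_i=s(a)-P_i(a)$ lies in $[0,\beta^{-i}/4]$. For the row selected from group $i$, set

$$Y_i^a(x)=A_i(x-P_i(a))^2-A_{i-1}(x-P_{i-1}(a))^2-(x-s(a))^2.$$

The sum over $i$ telescopes to zero.

Let $a'\ne a$ and $a'_i=a_i$. Put $\Delta=P_{i-1}(a')-P_{i-1}(a)$, which also equals $P_i(a')-P_i(a)$. At $x=s(a)$,

$$Y_i^a-Y_i^{a'}=(s(a)-s(a'))^2+A_{i-1}(\Delta^2-2\Delta\xi_{i-1})-A_i(\Delta^2-2\Delta\xi_i).$$

If $\Delta\ne0$, then $i\ge2$ and $|\Delta|\ge\beta^{-(i-1)}\ge4\max(\xi_{i-1},\xi_i)$. The last two terms then total at least $(A_{i-1}-3A_i)\Delta^2/2\ge0$. If $\Delta=0$, they vanish. In both cases the difference is at least $\beta^{-2k}$.

The coefficient of $x^2$ in $Y_i^a$ does not depend on $a$. Deleting these quadratic terms therefore preserves the differences, and it also preserves the zero sum. For $|x|\le1/2$ and $0\le P\le1/4$ one has $|P^2-2Px|<1/3$, so the remaining affine functions are bounded by $A_1$. Divide them by $4A_1$, put $x=\theta-1/2$, and take $\theta^a=1/2+s(a)$. The functions are now bounded by $1/4$, and the margin in (b) is at least $1/(k\,64^kN^2)$.

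Finally, perturb the rows slightly so that the rank condition holds. Any $k-1$ groups still lie in an open half-space whose boundary passes through the origin, so every candidate set selects one row from each group. Every such selection remains a candidate, with multipliers close to $1/k$. Restore (a) by subtracting $\sum_{i\in S}\lambda_i^Sy_i^S$ from each $y_j^S$. For a small perturbation, the functions stay bounded by $1/2$ and at least half the margin remains.

Since $2k\le N$ and $64^k\le N^6$, this margin is at least $N^{-9}$. The points are at least $\beta^{-k}\ge N^{-9}$ apart. ∎

### Proof of the lower bound (4)

By Lemma 3, it remains to prove the following statement.

**Lemma 4:** If $B$ has a $\gamma$-separation and $\varepsilon\le10^{-9}\gamma^4$, then (4) holds.

Steps 1 and 3 adapt the nested construction of [12] and the string-guessing argument of [13], which concern a single convex program. Step 2 combines $N$ such programs in one model.

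*Proof:* Put

$$L=\left\lfloor\log_{32}\frac{\gamma^2}{384\,\varepsilon}\right\rfloor,\qquad r=\frac\gamma4,\qquad \eta=\frac{r^2\,32^{-L}}{12}.$$

Then $\eta\ge2\varepsilon$. The assumption on $\varepsilon$ gives $\gamma^2/(384\varepsilon)\ge32/\sqrt\varepsilon$, so $L\ge\frac1{10}\log_2(1/\varepsilon)$.

*Step 1: one hidden convex function.* Given sign vectors $\sigma^1,\dots,\sigma^L\in\{-1,1\}^p$, define

$$x^0=0,\qquad x^{l+1}=x^l+\tfrac12\,4^{-l}\sigma^{l+1},$$

$$u_l(x)=4^l\|x-x^l\|_\infty,\qquad h_l=32^{-l}\big(u_l-\tfrac34\big),$$

$$\phi=\max_{0\le l\le L}h_l,\qquad \phi^+=\max\big(\phi,\ 32^{-L}/12\big).$$

Both $\phi$ and $\phi^+$ are convex. Since $u_l(x^L)\le2/3$ for every $l$,

$$\phi(x^L)\le-32^{-L}/12.\tag{B1}$$

The triangle inequality gives $|u_{l+1}-4u_l|\le2$. If $u_l\ge1$, it follows that $u_{l+1}\ge2$ and

$$h_{l+1}\le32^{-l-1}(4u_l+5/4)\le h_l.$$

By induction, and because $h_l\ge32^{-L}/4$ at such a point,

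$$u_l(x)\ge1\quad\Longrightarrow\quad\phi(x)=\phi^+(x)=\max_{i\le l}h_i(x).\tag{B2}$$

In particular, both functions equal $\|x\|_\infty-3/4$ when $\|x\|_\infty\ge1$. Inside the unit cube they lie between $-3/4$ and $1/4$, the upper bound following from convexity.

*Step 2: the models.* Give each candidate set $S$ its own $pL$ signs. Let $\Phi_S(\theta)$ be either

$$r^2\phi^+\big((\theta-\theta^S)/r\big)\qquad\text{or}\qquad r^2\phi\big((\theta-\theta^S)/r\big),$$

formed with those signs. Model $M_0$ uses $\phi^+$ for every set. Model $M_S$ uses $\phi$ for $S$ and $\phi^+$ for all other sets. In each model put

$$c_j=\max_{S\ni j}\,(y_j^S+\Phi_S),\qquad g_j=-c_j,\tag{B3}$$

with $c_j=0$ if $j$ belongs to no candidate set. The $c_j$ are convex on $\mathbb R^p$. Step 1 gives $|\Phi_S|\le r$ on $T$, so $|c_j|\le3/4$ there.

Let $R_S$ be the cube of half-width $r$ centered at $\theta^S$. These cubes are disjoint and lie in $T$. An affine function bounded by $1/2$ on $T$ is 1-Lipschitz in the maximum norm. Hence on $R_S$,

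$$y_j^S-y_j^{S'}\ge\gamma-2r=2r\qquad(j\in S\cap S',\ S'\ne S).$$

On $R_S$, the maximum in (B3) is therefore attained by $S$ for every $j\in S$. Condition (a) now gives

$$\psi^S\le-\Phi_S\ \text{ on }T,\qquad \psi^S=-\Phi_S\ \text{ on }R_S.$$

Together with (B1), this yields

$$\chi(M_0)\le-\eta,\qquad \chi(M_S)\ge\eta.\tag{B4}$$

*Step 3: answering an evaluation.* The value and a subgradient of $\phi$ or $\phi^+$ at $x$ can be obtained as follows, starting from $l=0$.

- If $u_l(x)\ge1$, stop and use (B2).
- If $u_l(x)<1$ and $l<L$, inspect the entries of $\sigma^{l+1}$ in decreasing order of $|x_i-x_i^l|$. Compare entry $i$ with the sign of $x_i-x_i^l$, counting zero as positive. Stop at the first disagreement. If there is none, increase $l$ and repeat.
- If $u_l(x)<1$ and $l=L$, all signs are known. Return the value and a fixed choice of subgradient of the function in use.

All ties are broken by fixed rules. A first disagreement at coordinate $i$ gives

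$$|x_i-x_i^{l+1}|=|x_i-x_i^l|+\tfrac12\,4^{-l}.$$

This is at least the corresponding distance in every uninspected coordinate. Thus $u_{l+1}(x)\ge2$, and the inspected signs determine its value and one of its subgradients. By (B2), they also determine the common value of $\phi$ and $\phi^+$ at $x$. A subgradient of a maximizing term in (B2) is a subgradient of both functions.

Applying this procedure to every $\Phi_S$ gives a value and a subgradient of every $c_j$ through (B3). Signs of $S$ are inspected only if $\theta\in R_S$, so each evaluation inspects signs of at most one set. The answers for $M_0$ and $M_S$ coincide unless all $pL$ signs of $S$ are inspected.

*Step 4: smoothing.* Fix an $\varepsilon$-test that uses at most $Q$ evaluations. For any of the models above, put

$$\hat c_j=c_j+\frac{\varepsilon\|\theta\|_2^2}{2p}.$$

Step 3 supplies a supporting plane of $\hat c_j$ at every point. Answer an evaluation with the negative of that plane, giving its value, its gradient, and zero higher derivatives. These answers are consistent with an admissible model, as follows.

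Over all outcomes of the coin tosses, the first $Q$ evaluations use finitely many points. Take the maximum of $\hat c_j-\varepsilon/4$ and the supporting planes at these points. Since $\hat c_j$ is strictly convex, this maximum coincides near each of the points with the plane chosen there. Convolve it with a smooth, symmetric probability density of sufficiently small support. The result is smooth and convex, still coincides with each plane near its point, and differs from $c_j$ by at most $\varepsilon$ on $T$.

The negatives of these functions form an admissible model that gives exactly the stated answers. By (2), its feasibility measure differs from the original one by at most $\varepsilon$. Since $\eta\ge2\varepsilon$, (B4) shows that the test must answer "feasible" with probability at least $2/3$ on $M_0$. On each $M_S$ it can do so with probability at most $1/3$.

*Step 5: counting.* Choose all signs independently and uniformly, and run the test on $M_0$. Its history depends only on the coin tosses and the signs already inspected. Each newly inspected sign therefore causes a disagreement with conditional probability $1/2$, which ends the inspection. One evaluation thus inspects at most two new signs in expectation, and the whole run inspects at most $2Q$ in expectation.

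Let $\mathcal A_S$ be the event that all $pL$ signs of $S$ are inspected during the run. Outside $\mathcal A_S$, the runs on $M_0$ and $M_S$ with the same signs and coin tosses are identical. Step 4 therefore gives $\Pr(\mathcal A_S)\ge1/3$ for every $S$. Consequently,

$$2Q\ge pL\sum_S\Pr(\mathcal A_S)\ge\frac{NpL}3,$$

and so

$$Q\ge\frac{NpL}{6}\ge\frac1{60}\,Np\log_2(1/\varepsilon).$$

This proves Lemma 4 and completes the proof of Theorem 2. ∎
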